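\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sfm}{\textnormal{\textsc{Sfm}}}
\newcommand{\eo}{\textnormal{EO}}
\newcommand{\Settle}{\textnormal{\textsc{Settle}}}
\newcommand{\Ins}{\textnormal{\textsc{Insert}}}
\newcommand{\tO}{\widetilde{O}}

\title{Parametric Submodular Function Minimization\\ with a Near-Optimal Number of Minimizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a non-negative submodular function on $n$ elements. The line search problem asks how far one can move from the origin in a direction $d$ before leaving the extended polymatroid of $f$. For integral data, Gupta and Zhu solve it in time $O(n^2L\cdot\eo+n^3L)+O(1)\cdot\sfm$, where $L=\log(n\|f\|_\infty\|d\|_1)$, and \eo\ and \sfm\ are the costs of one evaluation and one submodular minimization. Without integrality, the best known reduction makes $O(n^2)$ minimizations.

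We give a strongly polynomial algorithm for arbitrary real $f$ and $d$ with expected running time
\[
  O(n\log^2 n)\cdot\sfm+\tO(n^2).
\]
On integral data the same algorithm makes $O(\min\{L,\,n\log^2n\})$ minimizations. We also prove that every randomized algorithm needs $\Omega(n)$ minimizations, even if $d$ is the all-ones vector and each call may add an arbitrary submodular function to $f$. This determines the number of minimizations needed for line search up to a factor of $O(\log^2n)$. The algorithm uses short runs of the discrete Newton's method to certify implications between elements. A least squares potential, maintained with a Laplacian solver, steers the search so that $O(n\log n)$ implications suffice.
\end{abstract}
{\small\textbf{\textit{Keywords}} Submodular optimization; Line search; Strongly polynomial algorithms; Oracle lower bounds}

\section{Introduction}
Let $E=[n]$, and let $f:2^E\to\R$ be submodular with $f(\emptyset)=0$. With the notation $x(S)=\sum_{i\in S}x_i$, the extended polymatroid of $f$ is
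\[
P(f)\coloneqq\{x\in\R^n: x(S)\le f(S)\ \text{ for all } S\subseteq E\}.
\]
We want to know where a ray $\{x_0+\lambda d:\lambda\ge0\}$ with $x_0\in P(f)$ leaves $P(f)$. It does so exactly when $d\in\R^n$ has a positive entry, which we assume. After subtracting $x_0$ from $f$, we may take $x_0=0$ and $f\ge0$. The \emph{line search problem} is then to compute
\begin{equation}\label{eq:ls}
\lambda^\star=\max\{\lambda\ge0:\lambda d\in P(f)\}=\min\Bigl\{\frac{f(S)}{d(S)}:S\subseteq E,\ d(S)>0\Bigr\}.
\end{equation}
This is the step length computation in Frank--Wolfe type methods and in Carath\'eodory decompositions over submodular polyhedra. It also covers minimum ratio problems with a modular denominator.

One submodular function minimization decides whether a given $\lambda$ exceeds $\lambda^\star$. This paper asks how many minimizations, and how much other work, it takes to find $\lambda^\star$ exactly. We write \sfm\ for the cost of a minimization and \eo\ for the cost of an evaluation, and $\tO$ hides powers of $\log n$. When $f$ and $d$ are integral we put $M=\max\{1,\|f\|_\infty\}$ and $L=\log(nM\|d\|_1)$.

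\subsection{Related Work}
If $d\ge0$, the minimizers of $f-\lambda d$ can be chosen to form a chain, and the discrete Newton's method stops after $O(n)$ minimizations. Some combinatorial algorithms can share their work across these minimizations \cite{FI}. When $d$ has entries of both signs, the minimizers need not be nested. Nagano \cite{Nagano} obtained a strongly polynomial algorithm for this case by parametric search. Goemans, Gupta and Jaillet \cite{GGJ} then proved that the discrete Newton's method takes at most $n^2+O(n\log^2n)$ iterations. Dadush, Koh, Natura and V\'egh \cite{DKNV} gave a shorter proof of a quadratic bound for a look-ahead variant. To our knowledge, no subquadratic bound on the number of minimizations was known for general data.

For integral data, bisection takes $O(L)$ minimizations. Gupta and Zhu \cite{GZ} apply the cutting plane method of \cite{JLSW} to a dual problem and round its solution. Their main theorem gives the running time
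\begin{equation}\label{eq:gz}
O(n^2L\cdot\eo+n^3L)+O(1)\cdot\sfm .
\end{equation}
This bound grows with the size of the numbers, and it stays cubic however fast $f$ can be minimized. They leave open whether the bound of \cite{GGJ} can be improved, for instance by a method that makes several minimizations per Newton iteration.

For minimization itself, Ene and Nguyen \cite{EN} recently obtained $\sfm=O(n^2\log n\cdot\eo)+\tO(n^3)$ with a randomized strongly polynomial algorithm. Chakrabarty, Graur, Jiang and Sidford \cite{CGJS} proved lower bounds on the number of evaluations, and of rounds of evaluations, that minimization requires. Those bounds do not apply to an algorithm that is given a minimization oracle.

\subsection{Contribution}
We solve the line search problem for all real $f\ge0$ and $d$ in expected time
\[
O(n\log^2n)\cdot\sfm+\tO(n^2),
\]
and on integral data the number of minimizations is also $O(L)$ (Theorem~\ref{thm:main}). This saves a factor of $n/\log^2 n$ in the number of minimizations over \cite{GGJ,DKNV}, and answers the question of \cite{GZ}. We also show that $\Omega(n)$ minimizations are necessary, and $\Omega(\min\{n,L/\log L\})$ for a given $L$ (Section~\ref{sec:lower}). See Table~\ref{tab}.

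Compared with \eqref{eq:gz}, our bound drops the integrality assumption, the dependence on the size of the numbers, and both cutting plane terms. In exchange it makes more minimizations. There are two consequences for running times.
\begin{itemize}
\item In the value oracle model, using \cite{EN} for the minimizations gives $\tO\bigl(\min\{L,n\}\cdot(n^2\cdot\eo+n^3)\bigr)$. Up to logarithms, this is \eqref{eq:gz} with $L$ capped at $n$.
\item If $\sfm=O(n^{2-c})$ for a constant $c>0$, then line search takes subcubic time, which neither \eqref{eq:gz} nor \cite{GGJ} provides. For example, if $f$ is the cut function of a planar digraph plus a modular function, then $\sfm=O(n\log^3n)$ by \cite{BKMNW}, and we obtain $\tO(n^2)$.
\end{itemize}
For a general value oracle with $L\le n$, we do not improve on \eqref{eq:gz}. Our lower bound counts oracle calls, so it does not restrict methods that share work between minimizations.

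\begin{table}[t]
\centering\footnotesize
\caption{Bounds for exact line search in a general direction $d$.}\label{tab}
\begin{tabularx}{\textwidth}{|X|l|l|}
\hline
\textbf{Reference}&\textbf{Bound}&\textbf{Data}\\\hline
Discrete Newton's method \cite{GGJ,DKNV}&$O(n^2)\cdot\sfm$&real\\\hline
Bisection&$O(L)\cdot\sfm$&integral\\\hline
Gupta and Zhu \cite{GZ}&$O(n^2L\cdot\eo+n^3L)+O(1)\cdot\sfm$&integral\\\hline
\textbf{This work} (algorithm)&$O(n\log^2n)\cdot\sfm+\tO(n^2)$&real\\\hline
\textbf{This work} (lower bound)&$\Omega(n)$ minimizations&integral, $d=\one$\\\hline
\end{tabularx}
\end{table}

The algorithm collects implications of the form ``every set with a better ratio than the current one that contains $i$ also contains $j$''. We show that a set $X$ with $d(X)$ not too small yields such an implication, with $i\in X$ and $j\notin X$, after $O(\log n)$ minimizations. There are about $n^2$ possible implications. The main task is to choose the sets $X$ so that $O(n\log n)$ of them suffice, while spending only $\tO(n)$ amortized time on each choice.

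Several ingredients are borrowed. Implication arcs and contraction come from Iwata, Fleischer and Fujishige \cite{IFF}. They were combined with cutting planes in \cite{LSW,DVZ,EN}, and \cite{Jiang,EN} carry a single potential through all reductions in dimension. Bounding a non-negative submodular function on unions and intersections is central to \cite{GGJ}. Blikstad et al.\ \cite{BBEMN} used cutting planes to solve bipartite matching after discovering only $O(n\log n)$ edges. Our inner loop is the minor cycle of Wolfe \cite{Wolfe} and of Lawson and Hanson \cite{LH}. Counting the retained cuts by a determinant follows Atkinson and Vaidya \cite{AV}, and contracting arcs that carry a large flow follows Orlin \cite{Orlin}. The lower bound builds on the layered functions of \cite{CGJS}.

We begin in Section~\ref{sec:lower}, after some preliminaries, with the direction $d=\one$ and the lower bound. Section~\ref{sec:arc} shows how to find an implication, and Section~\ref{sec:ls} develops the potential that chooses the sets $X$. Section~\ref{sec:main} assembles the algorithm and bounds its running time.

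\section{Preliminaries}
Write $f_\lambda=f-\lambda d$. An \emph{\sfm\ call} takes $\lambda\ge0$ and sets $A\subseteq B\subseteq E$. It returns an arbitrary minimizer $S$ of $f_\lambda$ subject to $A\subseteq S\subseteq B$, together with $f(S)$. This is an ordinary submodular minimization on the ground set $B\setminus A$. An evaluation is the case $A=B$, and we count it as a call. Outside the calls, we count arithmetic operations and comparisons.

A set $S\subseteq E$ is \emph{violated at} $\lambda\ge0$ if $f_\lambda(S)<0$. Since $f\ge0$, such a set has $d(S)>0$. Hence the family of violated sets shrinks as $\lambda$ decreases, and it is empty exactly when $\lambda\le\lambda^\star$. Let
\[
\eta(\lambda)\coloneqq-\min_{S\subseteq E}f_\lambda(S)\ge0 .
\]
For $\lambda>\lambda^\star$, a \emph{Newton step} takes a minimizer $S$ of $f_\lambda$, with \emph{slope} $s=d(S)>0$, and moves to
\[
\lambda^+=\frac{f(S)}{d(S)}=\lambda-\frac{\eta(\lambda)}{s}\ \ge\lambda^\star .
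\]
We use the following standard inequality of Radzik \cite{Radzik}.

\begin{lemma}\label{lem:newton}
Let $\lambda^\star<\lambda'\le\lambda^+$, and let $s'=d(S')$ for a minimizer $S'$ of $f_{\lambda'}$. Then $\eta(\lambda')/\eta(\lambda)+s'/s\le1$. In particular, $\eta(\lambda')s'\le\eta(\lambda)s/4$.
\end{lemma}
\begin{proof}
We have $-\eta(\lambda)\le f_\lambda(S')=-\eta(\lambda')-(\lambda-\lambda')s'\le-\eta(\lambda')-\eta(\lambda)s'/s$. This is the first claim, and the second follows from the AM--GM inequality.
\end{proof}

\section{Line search along the all-ones direction}\label{sec:lower}
For $d=\one$ the slopes are strictly decreasing positive integers, so at most $n$ Newton steps are needed. We show that this is optimal up to a constant, even with a much stronger oracle. A \emph{general call} specifies any submodular $\psi:2^E\to\R\cup\{+\infty\}$ that is finite somewhere. It returns the lexicographically first minimizer $S$ of $f+\psi$, together with $f(S)$. General calls include \sfm\ calls, evaluations, separation over $P(f)$, and minimization over ring families.

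Let $n=2m$, and split $E$ into the pairs $\{2k-1,2k\}$ for $k\in[m]$. Fix an integer $D\ge2$. The \emph{data of level $k$} are a labeling of the $k$th pair as $(i_k,j_k)$ and a digit $\xi_k\in\{0,\dots,D-1\}$. Put
\[
\sigma_k=(14Dn)^{m-k},\qquad \mu_k=5\sum_{l\le k}\xi_l\sigma_l,\qquad S^\star=\{i_1,\dots,i_m\}.
\]
Let $\mathcal C_k$ be the family of sets that agree with $S^\star$ on the first $k$ pairs, so that $\mathcal C_0=2^E$ and $\mathcal C_m=\{S^\star\}$. Define $h(S^\star)=\mu_m|S^\star|$. For $S\in\mathcal C_{k-1}\setminus\mathcal C_k$, let $t=|S\setminus[2k]|$ and define
\[
h(S)=\mu_k|S|+\sigma_k\cdot
\begin{cases}
2n+t&\text{if } i_k,j_k\notin S,\\
2n-t&\text{if } i_k,j_k\in S,\\
4n&\text{if } i_k\notin S,\ j_k\in S.
\end{cases}
\]
Let $f$ agree with $h$, except that $f(\emptyset)=0$. Without the terms $\mu_k|S|$, the function $h$ is a version of the layered construction in \cite{CGJS}. The new terms hide one digit of $\lambda^\star$ in each layer.

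\begin{lemma}\label{lem:hard}
The function $f$ is non-negative, integral and submodular, with $\log M=O(n\log(nD))$. For $d=\one$ we have $\lambda^\star=\mu_m$. Moreover,
\begin{equation}\label{eq:band}
0\le f(S)-\mu_k|S|\le\sigma_k\qquad\text{for all } k\in[m],\ S\in\mathcal C_k .
\end{equation}
\end{lemma}
\begin{proof}
Non-negativity, integrality and the bound on $M$ follow from the definition. For $k=m$, \eqref{eq:band} is immediate. For $k<m$ we have $\mu_m-\mu_k\le10D\sigma_{k+1}$. So the middle term of \eqref{eq:band} lies between $0$ and $(10Dn+4n)\sigma_{k+1}\le\sigma_k$.

We show that $h$ is submodular on $\mathcal C_{k-1}$ for $k=m,\dots,1$. It suffices to check the local submodular inequality for $h(S)-\mu_k|S|$ and every two elements outside $[2k-2]$.
\begin{itemize}
\item Suppose both elements lie outside $[2k]$. Once $S\cap\{i_k,j_k\}$ is fixed, the function is modular up to a constant in three of the four cases. In the fourth it is submodular by induction.
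\item Suppose exactly one element, $e$, lies outside $[2k]$. Its marginal value is $\sigma_k$ if $S$ contains neither of $i_k,j_k$, and $-\sigma_k$ if $S$ contains both. If $S$ contains exactly one, the marginal value lies in $[-\sigma_k,\sigma_k]$, by \eqref{eq:band} or by the definition.
\item For the two elements $i_k,j_k$, the inequality follows from \eqref{eq:band} and $0+4n=(2n+t)+(2n-t)$.
\end{itemize}
Lowering the value at $\emptyset$ preserves submodularity, so $f$ is submodular. Finally, a nonempty set $S\in\mathcal C_{k-1}\setminus\mathcal C_k$ has $f(S)-\mu_m|S|\ge n\sigma_k-n(\mu_m-\mu_k)>0$. Hence $S^\star$ has the minimum ratio.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider a randomized algorithm that accesses $f$ in rounds, each consisting of at most $Q$ simultaneous general calls. Suppose that for $d=\one$ and every integral instance with $\log M=O(n\log(nQ))$ it outputs $\lambda^\star$ with probability at least $1/2$. Then it needs more than $n/(20\log_2Q+80)$ rounds. In particular, $\Omega(n)$ sequential calls are necessary.
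\end{theorem}
\begin{proof}
Take $D=10n^2Q$, and choose all labelings and digits independently and uniformly. By averaging, it suffices to show that a deterministic algorithm with $T\le m/(10\log_2Q+40)$ rounds succeeds with probability less than $1/2$. We expose the levels in order. We maintain that the exposed data determine all answers so far, while the other data remain independent and uniform.

At the start of a round, expose the labeling of the next level $k$, which fixes $\mathcal C_k$. Consider a call $\psi$ of this round that is finite somewhere on $\mathcal C_k$. Say that $S\in\mathcal C_k$ is \emph{$\rho$-good at $\mu$} if $\psi(S)+\mu|S|$ is within $\rho$ of its minimum over $\mathcal C_k$. Call a value of $\xi_k$ \emph{bad for $\psi$} if two sets of different sizes are $2\sigma_k$-good at the resulting $\mu_k$.

Suppose that $S$ is $2\sigma_k$-good at $\mu$ and $S'$ is $2\sigma_k$-good at $\mu'\ge\mu+5\sigma_k$. Comparing each set with the other and adding gives $(\mu'-\mu)(|S'|-|S|)\le4\sigma_k$, so $|S'|\le|S|$. Thus the sizes of good sets are non-increasing in $\xi_k$, and they drop by at least one at each bad value. So at most $n$ values are bad for $\psi$. Expose $\xi_k$, and abort if it is bad for some call of the round.

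If we do not abort, exactly one set $Z_\psi$ is $\sigma_k$-good at $\mu_k$. Indeed, the union and the intersection of two such sets would have different sizes, and both would be $2\sigma_k$-good by submodularity. By \eqref{eq:band}, no member of $\mathcal C_k$ other than $Z_\psi$ can minimize $f+\psi$. The exposed data determine $Z_\psi$ and all values of $f$ outside $\mathcal C_k$. They therefore determine the answer once $f(Z_\psi)$ is known. If $\psi$ is infinite on $\mathcal C_k$, the answer is already determined.

Now expose further levels until every $Z_\psi$ has disagreed with $S^\star$, or no level is left. This determines all the values $f(Z_\psi)$. More than $l$ further levels are needed with probability at most $Q2^{-l}$. So a round exposes at most $\log_2Q+4$ levels in expectation.

By Markov's inequality, level $m$ is reached within $T$ rounds with probability at most $1/10$. We abort with probability at most $TQn/D\le1/10$. If neither happens, then $\xi_m$ is uniform given the output and the other digits, so the output equals $\mu_m$ with probability at most $1/D$. The success probability is thus at most $3/10$.
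\end{proof}

A subgradient of the Lov\'asz extension takes one round with $Q=n$. So an algorithm that mixes subgradients and minimizations, as in \cite{GZ}, needs $\Omega(n/\log n)$ of them in total.

We can also use the construction on $n'\le n$ elements, and pad it with elements that have $d_i=0$ and do not affect $f$. These elements can be minimized out of $\psi$, which preserves submodularity. Taking $n'=\Theta(\min\{n,L/\log L\})$ gives a lower bound of $\Omega(\min\{n,L/\log L\})$ calls for any prescribed $L\ge2\log n$.

\section{Finding a valid arc via Newton steps}\label{sec:arc}
We now turn to the algorithm, for an arbitrary $d$. Add an element $0$ that belongs to no subset of $E$, and put
\[
V=E\cup\{0\},\qquad N=n+1,\qquad d_0=-d(E),
\]
so that $d(V)=0$. By padding as above, we assume that $N$ exceeds a large absolute constant.

An \emph{arc} is an ordered pair $(i,j)$ of distinct elements of $V$. It \emph{leaves} a set $S$ if $i\in S$ and $j\notin S$. It is \emph{valid at $\lambda$} if it leaves no set that is violated at $\lambda$. A valid arc stays valid as $\lambda$ decreases, and the arcs $(0,j)$ are always valid. We first show that a set with a large slack is left by a valid arc.

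\begin{lemma}\label{lem:halve}
Let $\lambda>\lambda^\star$, and let $X\subseteq E$ satisfy $f_\lambda(X)\ge4N^2\eta(\lambda)$. With $O(\log N)$ calls we can find an arc that leaves $X$ and is valid at $\lambda$.
\end{lemma}
\begin{proof}
The set $X$ is nonempty, as $f_\lambda(X)>0$. The function $g=f_\lambda+\eta(\lambda)$ is non-negative and submodular. So both $g(S\cup T)$ and $g(S\cap T)$ are at most $g(S)+g(T)$. For $I\subseteq X$ and $J\subseteq V\setminus X$, one call computes
\[
c(I,J)\coloneqq\min\{g(S):I\subseteq S\subseteq E\setminus J\}.
\]
Taking the union, respectively the intersection, of two minimizers gives
\[
c(I_1\cup I_2,J)\le c(I_1,J)+c(I_2,J),\qquad c(I,J_1\cup J_2)\le c(I,J_1)+c(I,J_2).
\]
Start from $c(X,V\setminus X)=g(X)\ge4N^2\eta(\lambda)$. Repeatedly split $I$ or $J$ into halves, and keep the half with the larger value of $c$. Each split loses at most a factor of two. After at most $2\lceil\log_2N\rceil$ splits we reach singletons with $c(\{i\},\{j\})\ge\eta(\lambda)$. This says that $f_\lambda(S)\ge0$ for every $S\subseteq E$ that $(i,j)$ leaves.
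\end{proof}

As a small example, take $E=\{1,2\}$, $f(\{1\})=100$, $f(\{2\})=2$, $f(E)=1$ and $d=(2,-1)$. At $\lambda=2$ the only violated set is $E$, and $\eta(\lambda)=1$. For $X=\{1\}$ we find $c(X,\{0\})=0$ and $c(X,\{2\})=97$, so the procedure returns the valid arc $(1,2)$.

Newton steps create the slack that Lemma~\ref{lem:halve} needs. Call a set $X\subseteq V$ \emph{steep at $\lambda$} if $d(X)>0$ and $d(S)\le8N^7d(X)$ for every $S$ that is violated at $\lambda$.

\begin{lemma}\label{lem:arc}
Let $\lambda\ge\lambda^\star$, and let $X$ be steep at $\lambda$. With $O(\log N)$ calls we can find either $\lambda^\star$, or a value $\lambda'\in[\lambda^\star,\lambda]$ and an arc that leaves $X$ and is valid at $\lambda'$.
\end{lemma}
\begin{proof}
We have $X\ne V$ because $d(V)=0$. If $0\in X$, return $\lambda'=\lambda$ and $(0,j)$ for any $j\notin X$, without making a call.

Otherwise let $\lambda_0=\min\{\lambda,f(X)/d(X)\}$, so that $\lambda_0\ge\lambda^\star$ and $f_{\lambda_0}(X)\ge0$. Let $k=\lceil\log_2(32N^9)\rceil$. Take $k+1$ Newton steps, with iterates $\lambda_0,\dots,\lambda_{k+1}$, slopes $s_t$, and values $\eta_t=\eta(\lambda_t)$. If $\eta_t=0$ for some $t\le k+1$, then $\lambda_t=\lambda^\star$ and we stop. Otherwise Lemma~\ref{lem:newton} gives
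\[
\lambda_0-\lambda_{k+1}\ \ge\ \max\Bigl\{\frac{\eta_0}{s_0},\frac{\eta_k}{s_k}\Bigr\}\ \ge\ \sqrt{\frac{\eta_0\eta_k}{s_0s_k}}\ =\ \frac{\eta_k}{s_0}\sqrt{\frac{\eta_0s_0}{\eta_ks_k}}\ \ge\ \frac{2^k\eta_{k+1}}{s_0}.
\]
The minimizer found at $\lambda_0$ is violated at $\lambda$, so $s_0\le8N^7d(X)$. Therefore
\[
f_{\lambda_{k+1}}(X)\ge(\lambda_0-\lambda_{k+1})\,d(X)\ge4N^2\eta_{k+1},
\]
and Lemma~\ref{lem:halve} applies at $\lambda'=\lambda_{k+1}$.
\end{proof}

\section{Choosing steep sets via least squares}\label{sec:ls}
The steep sets will be level sets of a vector $p\in\R^V$. This section describes how $p$ is updated and bounds the number of updates. No calls are made here. We fix
\[
W=N^5,\qquad\delta=N^{-10},\qquad\epsilon=N^{-25}.
\]

We maintain a partition of $V$ into \emph{blocks}, initially singletons, such that every set violated at the current $\lambda$ is a union of blocks. Let $\Pi$ be the orthogonal projection that averages a vector over each block. We also maintain a list of \emph{rows} $a_r=w_rb_r$, initially empty, with weights $0<w_r\le W$ and multipliers $\alpha_r\ge0$. There are two kinds of rows.
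\begin{itemize}
\item An \emph{arc row} has $b_r=e_j-e_i$ for a valid arc $(i,j)$.
\item A \emph{direction row} has $b_r=\Pi'd/\|\Pi'd\|_\infty$, where $\Pi'$ is the projection at the time the row was created.
\end{itemize}
In both cases $\|b_r\|_\infty=1$, and $b_r(S)\ge0$ for every violated set $S$. Define
\[
p=\Pi\sum_r\alpha_ra_r,\qquad\Psi(\alpha)=\sum_r\Bigl(\alpha_r-\frac{\alpha_r^2}{2}\Bigr)-\frac{\|p\|_2^2}{2}.
\]
The potential $\Psi$ is a strictly concave quadratic, with $\partial_r\Psi=1-\alpha_r-a_r^\top p$. The state is \emph{settled} if $|\partial_r\Psi|\le\delta$ for all $r$. With $m$ rows, every real vector $\alpha$ satisfies $\sum_r(1-\alpha_r)^2+\|p\|_2^2=m-2\Psi$. Hence $\Psi\le m/2$, and
\begin{equation}\label{eq:bounds}
m\le N^2\ \text{ and }\ \Psi\ge-1\quad\Longrightarrow\quad|1-\alpha_r|\le2N,\quad\|p\|_2\le2N,\quad\|p\|_1\le N^2 .
\end{equation}

The procedure \Settle\ maximizes $\Psi$ and discards rows whose multipliers reach zero. It may be given one \emph{protected} row $q$ with $\alpha_q\le1/3$. In that case let $\mathcal K=\{\alpha:0\le\alpha_q\le1/3\}$, with no restriction on the other coordinates. If no row is protected, let $\mathcal K$ be the whole space.

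\medskip\noindent\Settle:
\begin{enumerate}
\item Compute $\hat\alpha\in\mathcal K$ within $\ell_\infty$-distance $\epsilon$ of the maximizer of $\Psi$ over $\mathcal K$.
\item If $\hat\alpha\ge0$, set $\alpha=\hat\alpha$ and stop.
\item Otherwise move $\alpha$ toward $\hat\alpha$ as far as $\alpha\ge0$ permits. Delete one row with $\hat\alpha_r<0$ whose multiplier is now zero. Round the multipliers down to multiples of $\epsilon$, and go to Step~1.
\end{enumerate}

\begin{lemma}\label{lem:settle}
Suppose that $m\le N^2$ and $\Psi\ge-1/2$. Then \Settle\ lowers $\Psi$ by at most $\delta$. On exit, $|\partial_r\Psi|\le\delta$ for every remaining unprotected row. A protected row $q$ is not deleted, and if $\alpha_q<1/6$ on exit, then $a_q^\top p\ge5/6-\delta$.
\end{lemma}
\begin{proof}
The entries of the Hessian of $\Psi$ are at most $1+W^2N\le2N^{11}$ in absolute value. At a point with $\Psi\ge-1$, \eqref{eq:bounds} gives $|\partial_r\Psi|\le2N^7$. Moving such a point by $\epsilon$ in $\ell_\infty$ therefore changes each partial derivative by at most $2N^{13}\epsilon\le\delta$, and changes $\Psi$ by at most $3N^9\epsilon$.

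The current $\alpha$ always lies in $\mathcal K$, so $\Psi(\hat\alpha)\ge\Psi(\alpha)-3N^9\epsilon$. By concavity, the same bound holds on the segment between them. Including the rounding, a pass loses at most $6N^9\epsilon$. There are at most $N^2+1$ passes, so the total loss is at most $\delta$.

At the exact maximizer, the partial derivatives of the unprotected rows vanish, which gives the second claim. The row $q$ is kept because $\hat\alpha_q\ge0$. If $\hat\alpha_q<1/6$, then the constraint $\alpha_q\le1/3$ is slack at the exact maximizer, so $\partial_q\Psi\le0$ there. Thus $1-\alpha_q-a_q^\top p\le\delta$ on exit.
\end{proof}

The next procedure adds a row. It is applied in a settled state, to an arc vector or a direction vector $b$ that satisfies
\begin{equation}\label{eq:pre}
\Pi b\ne0\qquad\text{and}\qquad b^\top p\le\frac1{2W}.
\end{equation}

\noindent$\Ins(b)$:
\begin{enumerate}
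\item Append a row $q$ with $b_q=b$, $w_q=W$ and $\alpha_q=0$.
\item Run \Settle\ with $q$ protected, then halve $w_q$ and double $\alpha_q$. Repeat this step until $\alpha_q\ge1/3$.
\item While some arc row has $w_r\alpha_r>N^2$ and its ends lie in different blocks, merge these two blocks.
\item Run \Settle\ with no row protected.
\end{enumerate}
An insertion is \emph{short} if Step~2 is executed once, and \emph{long} otherwise. The weight of a row never changes after its own insertion.

In the next two lemmas we assume that the insertion starts with $\Psi\ge0$ and fewer than $N^2$ rows. Theorem~\ref{thm:count} shows that this always holds.

\begin{lemma}\label{lem:insert}
An insertion runs \Settle\ $O(\log N)$ times, raises $\Psi$ by at least $1/9$, and ends in a settled state. Every violated set remains a union of blocks. A short insertion performs at least one merge.
\end{lemma}
\begin{proof}
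Halving $w_q$ and doubling $\alpha_q$ leaves $p$ unchanged. It changes $\Psi$ by $\beta-\frac32\beta^2$, where $\beta\in[0,1/3]$ is the multiplier before doubling. This change is non-negative. In the last execution of Step~2 we have $\beta\ge1/6$, so the change is at least $1/8$. In every other execution $\beta<1/6$, so Lemma~\ref{lem:settle} and \eqref{eq:bounds} give $1/2\le w_qb^\top p\le w_qN^2$ before the halving. By induction, there are $O(\log N)$ executions, and $\Psi\ge-O(\delta\log N)\ge-1/2$ throughout.

A merge replaces $p$ by an orthogonal projection of $p$, so it does not lower $\Psi$. The total gain is thus at least $1/8-O(\delta\log N)\ge1/9$. Step~4 settles the state.

Let $S$ be violated, and suppose it is a union of blocks before a merge. Then
\[
\sum_rw_r\alpha_r\,b_r(S)=p(S)\le N^2,
\]
and every term is non-negative. If $S$ contains exactly one end of the arc of a row $r$, then $b_r(S)=1$, and so $w_r\alpha_r\le N^2$. Hence $S$ is still a union of blocks after the merge.

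In a short insertion, $w_q\alpha_q\ge W/6>N^2$ after Step~2. If $q$ is an arc row, its ends lie in different blocks because $\Pi b\ne0$, so a merge takes place. Now let $q$ be a direction row. For every direction row $r$, the vector $\Pi b_r$ is a positive multiple of $\Pi d$, and $\Pi b_q=b_q$. So the direction rows together contribute to $p$ a vector of $\ell_\infty$-norm at least $W/6$. An arc row contributes nothing if its ends share a block, and a vector of $\ell_\infty$-norm at most $w_r\alpha_r$ otherwise. Since $\|p\|_\infty\le2N$, some arc row between different blocks has $w_r\alpha_r\ge(W/6-2N)/N^2>N^2$. Again a merge takes place.
\end{proof}

A long insertion adds a row that is far from redundant, in the following sense.

\begin{lemma}\label{lem:leverage}
Consider a long insertion. Let $a_q$ be the new row with its final weight, and let $R$ be the set of other rows present when the insertion ends. Then $a_q^\top H^{-1}a_q\ge1/64$, where $H=I+\sum_{r\in R}a_ra_r^\top$.
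\end{lemma}
\begin{proof}
Let $(\alpha^0,p^0)$ be the state before the insertion. Let $(\alpha',p')$ be the state just after \Settle\ in the second to last execution of Step~2. At that moment the new row is $a'=4a_q$, and $\alpha'_q<1/6$. Index both multiplier vectors by the old rows and $q$, with zeros for absent rows, and define $\Psi$ using $a'$ as row $q$. Put
\[
\Delta=\alpha'-\alpha^0,\qquad z=p'-p^0,\qquad v=\partial_q\Psi(\alpha^0)=1-a'^\top p^0 .
\]
By \eqref{eq:pre}, $v\ge1/2$. The two states have the same partition, and $\Psi$ is quadratic, so
\[
-O(\delta\log N)\ \le\ \Psi(\alpha')-\Psi(\alpha^0)\ =\ v\alpha'_q+\sum_{r\ne q}\partial_r\Psi(\alpha^0)\Delta_r-\frac{\|\Delta\|_2^2+\|z\|_2^2}{2}.
\]
The initial state is settled, and $|\Delta_r|\le4N$ by \eqref{eq:bounds}. So the sum over $r\ne q$ is at most $4N^3\delta$, and
\[
\|\Delta\|_2^2+\|z\|_2^2\le v/3+O(N^3\delta).
\]
For $r\in R$, we have $|\partial_r\Psi|\le\delta$ in both states. Subtracting gives $|a_r^\top z|\le|\Delta_r|+2\delta$. Therefore
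\[
z^\top Hz\le v/3+O(N^3\delta)\le v/2 .
\]
On the other hand, Lemma~\ref{lem:settle} gives $a'^\top z\ge(5/6-\delta)-(1-v)\ge v/2$. By the Cauchy--Schwarz inequality,
\[
a'^\top H^{-1}a'\ge\frac{(a'^\top z)^2}{z^\top Hz}\ge\frac v2\ge\frac14 .
\]
The lemma follows since $a_q=a'/4$.
\end{proof}

\begin{theorem}\label{thm:count}
Any sequence of insertions that starts from the empty list has length $O(N\log N)$.
\end{theorem}
\begin{proof}
We show by induction that $\Psi\ge0$ and the list has $O(N\log N)$ rows after each insertion, with an absolute implied constant. As $N$ is large, this justifies the assumption of Lemmas~\ref{lem:insert} and~\ref{lem:leverage} for the next insertion. The bound on $\Psi$ follows from Lemma~\ref{lem:insert}. There are at most $N-1$ merges, so at most $N-1$ rows come from short insertions.

Take any $k$ rows in the list that come from long insertions, and number them $a_1,\dots,a_k$ in order of insertion. When the insertion of $a_t$ ended, the rows $a_1,\dots,a_{t-1}$ were present. So $H_{t-1}=I+\sum_{l<t}a_la_l^\top$ satisfies $H_{t-1}\preceq H$ for the corresponding matrix $H$ of Lemma~\ref{lem:leverage}. The matrix determinant lemma now gives
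\[
\det H_k=\prod_{t=1}^k\bigl(1+a_t^\top H_{t-1}^{-1}a_t\bigr)\ge(65/64)^k .
\]
Every eigenvalue of $H_k$ is at most $1+kW^2N\le1+N^{13}$. If the rows span a space of dimension $\rho$, then at most $\rho$ eigenvalues differ from $1$. Hence $k=O(\rho\log N)$.

For the arc rows we use $\rho\le N$. The direction rows created under one partition are parallel, so for them $\rho=1$, and at most $N$ partitions occur. The list therefore has $m=O(N\log N)$ rows, which completes the induction.

After $T$ insertions we have $T/9\le\Psi\le m/2$, so $T=O(N\log N)$.
\end{proof}

\section{Applying Laplacian Solvers}\label{sec:main}
The cutting plane method of \cite{JLSW} spends $O(n^2)$ amortized time per cut, which is the source of the cubic term in \eqref{eq:gz}. After projection, our rows are edges of a sparse graph and multiples of one dense vector. We can therefore use the following theorem of Spielman and Teng.

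\begin{theorem}[\cite{ST}]\label{thm:st}
Let $A$ be a symmetric, diagonally dominant, positive definite matrix with $k$ nonzero entries. Given a vector $y$ and $\tau\in(0,1/2)$, a randomized algorithm with expected running time $O(k\log^{O(1)}k\cdot\log(1/\tau))$ returns, with probability at least $1/2$, a vector $x$ such that $\|x-A^{-1}y\|_A\le\tau\|A^{-1}y\|_A$.
\end{theorem}

\begin{lemma}\label{lem:solve}
Step~1 of \Settle\ can be carried out in expected time $\tO(N)$. Its output is always correct, and consists of numbers with $O(\log N)$ bits.
\end{lemma}
\begin{proof}
At the unconstrained maximizer, $\alpha_r=1-a_r^\top p$ for all $r$. Write $p=Ux$, where the columns of $U$ are the indicator vectors of the blocks. Substituting into the definition of $p$ and using $U^\top\Pi=U^\top$ gives
\begin{equation}\label{eq:system}
\Bigl(U^\top U+\sum_r(U^\top a_r)(U^\top a_r)^\top\Bigr)x=\sum_rU^\top a_r .
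\end{equation}
Suppose that a row $q$ is protected. Maximizing over the other coordinates leaves a concave quadratic in $\alpha_q$. So the optimal $\alpha_q$ is the unconstrained one, clipped to $[0,1/3]$. The other coordinates then come from \eqref{eq:system}, with the term of $q$ removed on the left and multiplied by $\alpha_q$ on the right.

In both systems, $U^\top U$ is the diagonal matrix of block sizes. The arc rows contribute a graph Laplacian with $O(N\log N)$ edges. The direction rows contribute a positive semidefinite matrix of rank at most one, since for them $U^\top a_r$ is a multiple of $U^\top d$. The Sherman--Morrison formula reduces each system to two systems as in Theorem~\ref{thm:st}, and its denominator is at least $1$.

All entries are bounded by $N^{O(1)}$, and the matrices we invert have all eigenvalues at least $1$. Errors are therefore amplified by at most $N^{O(1)}$. It suffices to round the edge weights, the vectors and the results to $O(\log N)$ bits, and to take $\tau=N^{-O(1)}$. Each rounding takes $O(\log N)$ comparisons. The residual of a solution bounds its error, so we can detect a failure of the solver and repeat it.
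\end{proof}

We can now state the algorithm. Start with $\lambda=f(\{i\})/d_i$ for some $i\in E$ with $d_i>0$, with singleton blocks, and with an empty list. Then repeat the following.
\begin{enumerate}
\item[(a)] If $\Pi d=0$, return $\lambda$. Otherwise let $u=\Pi d/\|\Pi d\|_\infty$.
\item[(b)] If $u^\top p\le1/(2W)$, run $\Ins(u)$.
\item[(c)] Otherwise choose a level set $X=\{i\in V:p_i>\theta\}$ with the largest $d(X)$, and apply Lemma~\ref{lem:arc} to it. If this finds $\lambda^\star$, return it. If it finds $\lambda'$ and an arc $(i,j)$, set $\lambda=\lambda'$ and run $\Ins(e_j-e_i)$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $f:2^E\to\R_+$ be submodular with $f(\emptyset)=0$, and let $d\in\R^n$ have a positive entry. The algorithm above always returns $\lambda^\star$, and always makes $O(n\log^2n)$ calls. It is strongly polynomial, with expected running time
\[
O(n\log^2n)\cdot\sfm+\tO(n^2).
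\]
If $f$ and $d$ are integral, it makes $O(\min\{n\log^2n,\ \log(nM\|d\|_1)\})$ calls.
\end{theorem}
\begin{proof}
Every value of $\lambda$ is a ratio $f(S)/d(S)$ with $d(S)>0$, so $\lambda\ge\lambda^\star$. The value never increases. Hence the arcs in the list stay valid, and by Lemma~\ref{lem:insert} every violated set is a union of blocks. If $\Pi d=0$, then every union of blocks has $d(S)=0$. In that case no set is violated, so (a) returns $\lambda^\star$.

We check that the set $X$ in (c) is steep. Since $d(V)=0$, $\|p\|_\infty\le2N$ and $p=\Pi p$, we have
\[
\int_{-2N}^{2N}d(\{i:p_i>\theta\})\,\mathrm{d}\theta=d^\top p=(\Pi d)^\top p>\frac{\|\Pi d\|_\infty}{2W}.
\]
Thus $d(X)>\|\Pi d\|_\infty/(8N^6)$. A violated set $S$ has $d(S)=(\Pi d)(S)\le N\|\Pi d\|_\infty\le8N^7d(X)$, as required. An arc $(i,j)$ that leaves $X$ has $p_j<p_i$, so its ends lie in different blocks, and $e_j-e_i$ satisfies \eqref{eq:pre}. The vector $u$ in (b) also satisfies \eqref{eq:pre}.

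Every iteration but the last makes an insertion. By Theorem~\ref{thm:count} there are $O(N\log N)$ iterations, and by Lemma~\ref{lem:arc} each makes $O(\log N)$ calls.

Next we bound the remaining work. There are $O(N\log^2N)$ runs of \Settle. Every pass of a run, except the last, deletes a row, and each insertion creates only one row. So there are $O(N\log^2N)$ passes in total, each taking expected time $\tO(N)$ by Lemma~\ref{lem:solve}. Since $\Pi b_r=\Pi d/\|\Pi'd\|_\infty$ for a direction row, we store only the scalar $\|\Pi'd\|_\infty$ in place of $b_r$. Computing $p$, merging blocks and choosing $X$ then take $\tO(N)$ time per iteration. The total is $\tO(n^2)$.

For rational data, each $\lambda$ is a value of $f$ divided by a subset sum of $d$. The stored weights and multipliers, and the inputs to the solver, have $O(\log N)$ bits. The vector $p$ is recomputed from these numbers and from $d$. So all numbers have polynomial size, and the algorithm is strongly polynomial.

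Finally, let $f$ and $d$ be integral. At every Newton step, $\lambda\le M$ is a fraction with denominator at most $\|d\|_1$, and the slope satisfies $1\le s\le\|d\|_1$. Therefore
\[
1/\|d\|_1\le\eta(\lambda)\,s\le M\|d\|_1^2 .
\]
By Lemma~\ref{lem:newton}, this product drops by a factor of at least four between any two consecutive Newton steps of the whole run. So there are $O(1+\log(M\|d\|_1))$ Newton steps. Apart from the last one, each application of Lemma~\ref{lem:arc} either makes no calls, or makes $O(\log N)$ calls and takes $\Omega(\log N)$ Newton steps. The number of calls is thus $O(\log(nM\|d\|_1))$.
\end{proof}

Randomness is used only in the linear solver. With Gaussian elimination in its place, the algorithm is deterministic and strongly polynomial, and the bounds on the number of calls are unchanged.

If $d$ has only $k\ge2$ nonzero entries, then $O(k\log^2k)$ calls suffice. To see this, apply the theorem to the submodular function $T\mapsto\min\{f(S):S\cap\operatorname{supp}(d)=T\}$ on $\operatorname{supp}(d)$. It has the same $\lambda^\star$, and each call for it is one call for $f$.

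We leave open whether $O(n)$ calls suffice for every direction.

\end{document}
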